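\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\Le}{\mathcal{L}_{\mathrm{e}}}
\newcommand{\Xs}{X^{\theta^\star}}
\newcommand{\us}{u^{\theta^\star}}
\newcommand{\teps}{\tilde\varepsilon}

\title{Discrete Flow Matching: A Short Convergence Proof by Counting Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

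\begin{document}
\maketitle

\begin{abstract}
Discrete Flow Matching (DFM) transports a source distribution to a target distribution on $\Z_m^d$ with a jump process whose rates are learned from random walk bridges. Pham, Conforti, Ren and Durmus bounded the Kullback--Leibler error of its time discretization, using Girsanov's theorem, It\^o's formula and a differential equation for the score. We give a short proof of their theorem that uses none of these tools. The sampler makes a Poisson number of jumps of each type in one step, while the jump counts of the true interpolant have factorial moments given exactly by the score. An elementary Poisson approximation inequality compares the two. The proof covers the uniform and nearest-neighbor walks and every coupling, and it gives the same discretization error. It also improves the approximation error, which becomes the score entropy loss itself.
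\end{abstract}

\section{Introduction}

Many generative models produce a sample by simulating a stochastic process that ends near the data distribution. In Flow Matching \cite{LCB23,ABV25}, one draws a pair of endpoints from a coupling of a source $\mu_0$ and a target $\mu_1$, joins them by a bridge, and learns Markov dynamics with the same time marginals. For discrete data, these dynamics are described by jump rates, or equivalently by a score \cite{CYB24,GRS24}. A practical sampler evaluates the learned score at finitely many times, so its error comes both from learning and from time discretization.

Pham, Conforti, Ren and Durmus \cite[Theorem 2]{PCRD26} controlled both errors for two random walk bridges on $\Z_m^d$, assuming only that the training loss is small. Their proof, the only earlier one we know of, compares the sampler with the continuous-time Markovian projection of the interpolant. This requires following the score of the projection between grid points, which is the main difficulty in their argument.

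\paragraph{Our contribution.}
We compare the sampler with the interpolant itself, one step at a time, and record only how many jumps of each type occur. The score is then needed only at the grid points.
\begin{itemize}
\item We prove the theorem of \cite{PCRD26} from three short lemmas, all proved here. Beyond elementary facts on Poisson variables, we use only the chain rule and the data processing inequality for relative entropy.
\item The same argument gives a stronger statement. The quadratic loss is no longer needed in the assumption, and the approximation term $m^2\eta^{-2}\teps(\sqrt{|\Mc|}+\teps)$ is replaced by $\teps^2$. The total variation guarantee of \cite{PCRD26} follows in a few more lines.
\end{itemize}
Section~\ref{sec:related} compares the two proofs and credits the ideas we use.

\paragraph{Notation.}
Throughout, $m\ge2$, $d\ge1$ and $\N=\{0,1,\dots\}$. We write $\KL(\mu|\nu)$ for relative entropy and $\|\mu-\nu\|_\TV=\sup_A|\mu(A)-\nu(A)|$. The symbol $\lesssim$ hides a universal constant. We set $\varphi(r)=r\log r-r+1$, with $b\,\varphi(a/b)=+\infty$ if $b=0<a$. For a finite index set $\Mc$, multi-indices $n,j\in\N^\Mc$ and $a\in[0,\infty)^\Mc$, let
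\[
|a|=\sum_\sigma a_\sigma,\qquad a^n=\prod_\sigma a_\sigma^{n_\sigma},\qquad n!=\prod_\sigma n_\sigma!,\qquad (n)_j=\prod_\sigma n_\sigma(n_\sigma-1)\cdots(n_\sigma-j_\sigma+1).
\]
The product Poisson law with mean $a$ is $\Poi_a(n)=\rme^{-|a|}a^n/n!$. For a scalar $c$, $\Poi_c$ is the product Poisson law whose coordinates all have mean $c$.

\section{Discrete Flow Matching}

The model and the sampler are those of \cite[Section 2]{PCRD26}. We write them in terms of jump counts.

\subsection{Discrete Stochastic Interpolant and its Score}

\paragraph{Reference Random Walks.}
The reference process on $\Z_m^d$ makes the jump $x\mapsto x+\sigma$ at rate $\lambda=\lambda(m)$, for each $\sigma$ in a family $\Mc$. There are two cases, the Nearest-Neighbor Random Walk (NNRW) and the Uniform Random Walk (URW):
\begin{align*}
\text{NNRW:}&\quad \Mc=\{\pm e_\ell: 1\le \ell\le d\}, &&\lambda=1/2;\\
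\text{URW:}&\quad \Mc=\{ie_\ell: 1\le\ell\le d,\ 1\le i\le m-1\}, &&\lambda=1/m.
\end{align*}
For the NNRW with $m=2$, the jumps $+e_\ell$ and $-e_\ell$ count as two members of $\Mc$. In both cases $\Mc$ is closed under negation.

A vector of jump counts $n\in\N^\Mc$ produces the displacement $S(n)=\sum_\sigma n_\sigma\sigma\in\Z_m^d$. The transition probability from $x$ to $y$ in time $\tau$ is therefore $p_\tau(y-x)$, where $p_\tau$ is the image of $\Poi_{\lambda\tau}$ under $S$. The function $p_\tau$ is even, it is positive for $\tau>0$, and $p_\tau*p_{\tau'}=p_{\tau+\tau'}$.

\paragraph{Marginals and Score.}
Fix any coupling $\pi$ of $\mu_0$ and $\mu_1$. The interpolant draws its endpoints from $\pi$ and follows the bridge of the reference walk between them. For $0\le s\le t\le1$, put
\begin{equation}\label{eq:Phi}
\Phi_{s,t}(x,y)=\sum_{x_0,x_1\in\Z_m^d}\frac{\pi(x_0,x_1)}{p_1(x_1-x_0)}\;p_s(x-x_0)\,p_{1-t}(x_1-y).
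\end{equation}
The marginal of the interpolant at time $t$ and the score (denoted $u^{\mathrm M}$ in \cite{PCRD26}) are
\begin{equation}\label{eq:score}
\mu_t(x)=\Phi_{t,t}(x,x),\qquad u_t(x,y)=\frac{\Phi_{t,t}(x,y)}{\mu_t(x)}.
\end{equation}
We use $u_t(x,\cdot)$ only when $t<1$ and $\mu_t(x)>0$. It is then positive, and $u_t(x,x)=1$.

\subsection{Generative Process}

\paragraph{Training Loss.}
Fix an early-stopping parameter $\eta\in(0,1)$ and a grid $0=t_0<\dots<t_K=1-\eta$, with steps $h_{k+1}=t_{k+1}-t_k$. The score entropy loss \cite{LME24} of a nonnegative approximate score $u^\theta$ is
\begin{equation}\label{eq:loss}
\Le(\theta)=\sum_{k=0}^{K-1}h_{k+1}\,\E_{x\sim\mu_{t_k}}\left[\sum_{\sigma\in\Mc}\lambda u^\theta_{t_k}(x,x+\sigma)\,\varphi\!\left(\frac{u_{t_k}(x,x+\sigma)}{u^\theta_{t_k}(x,x+\sigma)}\right)\right].
\end{equation}
The objective in \cite{PCRD26} is $\Le+\mathcal L_2$, where $\mathcal L_2\ge0$ is a quadratic loss. We denote the learned parameter by $\theta^\star$.

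\paragraph{Generative Dynamics.}
The sampler, called DMPM in \cite{PCRD26}, starts from $\Xs_0\sim\mu_0$. Given $\Xs_{t_k}=x$, it makes the jump $\sigma$ at rate $\lambda\us_{t_k}(x,x+\sigma)$ until time $t_{k+1}$, whatever its current position. These rates are constant during the step, so the jump counts are independent Poisson variables:
\begin{equation}\label{eq:sampler}
\Xs_{t_{k+1}}=x+S(\hat N),\qquad \hat N\sim\Poi_{b^k(x)},\qquad b^k_\sigma(x)=\lambda h_{k+1}\us_{t_k}(x,x+\sigma).
\end{equation}

\section{Main Results}

\subsection{Convergence Guarantees of DFM}

The only hypothesis concerns the training loss.

\begin{assumption}[Approximation Error]\label{ass}
$\Le(\theta^\star)\le\teps^2$ for some $\teps\ge0$.
\end{assumption}

\begin{theorem}\label{thm}
Let $\eta,h\in(0,1)$, and let the grid satisfy $h_{k+1}\le h(1-t_k)$ for every $k$. Under Assumption~\ref{ass}, for the NNRW and the URW, and for every coupling $\pi$,
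\[
\KL\big(\mu_{1-\eta}\,\big|\,\Law(\Xs_{1-\eta})\big)\le\teps^2+C\lambda^2d^2m^2\,h\log(\eta^{-1})\log(m\eta^{-1}),
\]
where $C$ is a universal constant.
\end{theorem}

Theorem~\ref{thm} contains \cite[Theorem 2]{PCRD26}. That result takes the grid $t_k=1-(1+h)^{-k}$, assumes $\Le(\theta^\star)+\mathcal L_2(\theta^\star)\le\teps^2$, and bounds the same divergence by a universal multiple of
\[
m^2\eta^{-2}\,\teps\big(\sqrt{|\Mc|}+\teps\big)+\lambda^2d^2m^2\,h\log(\eta^{-1})\log(m\eta^{-1}).
\]
Their grid has $h_{k+1}=\frac{h}{1+h}(1-t_k)$, their assumption implies ours, and their first term is at least $\teps^2$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm},
\[
\big\|\Law(\Xs_{1-\eta})-\mu_1\big\|_\TV\lesssim\lambda dm\,\eta+\teps+\lambda dm\sqrt{h\log(\eta^{-1})\log(m\eta^{-1})}.
\]
\end{corollary}

Since $\lambda m$ equals $1$ for the URW and $m/2$ for the NNRW, this contains \cite[Corollary 1]{PCRD26}.

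\begin{remark}
On the geometric grid, an error $O(\varepsilon)$ in total variation is reached in $\lambda^2d^2m^2/\varepsilon^2$ steps up to logarithmic factors, as in \cite{PCRD26}. It now suffices to train to accuracy $\teps=\varepsilon$. The earlier bound required $\teps$ of order $\varepsilon^4/(\lambda^2d^2m^4\sqrt{|\Mc|})$.
\end{remark}

\subsection{Methodology: A Sketch of Proof}\label{sec:method}

We state the three lemmas here and explain how they combine. Complete proofs are in Appendix~\ref{app}.

\paragraph{An Exact Step.}
Fix $0\le s<t<1$ and let $\delta=t-s$. For $\mu_s(x)>0$, define
\begin{equation}\label{eq:Q}
Q_x(n)=\Poi_{\lambda\delta}(n)\,\frac{\Phi_{s,t}(x,x+S(n))}{\mu_s(x)},\qquad n\in\N^\Mc.
\end{equation}
This is the law of the jump counts of the interpolant on $(s,t]$, given that it is at $x$ at time $s$. The proofs use only the formula.

\begin{lemma}[Scores are Factorial Moments]\label{lem:moments}
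Each $Q_x$ is a probability distribution, and
\begin{equation}\label{eq:moments}
\E_{N\sim Q_x}[(N)_j]=(\lambda\delta)^{|j|}\,u_s(x,x+S(j))\qquad\text{for all }j\in\N^\Mc.
\end{equation}
Moreover, if $X\sim\mu_s$ and $N\sim Q_X$ given $X$, then $X+S(N)\sim\mu_t$.
\end{lemma}

The case $|j|=1$ says that, with the true score, the sampler \eqref{eq:sampler} replaces $Q_x$ by the Poisson law with exactly the same mean.

\paragraph{Poisson Approximation.}
When the means agree, the cost of this replacement is of second order. An error in the mean adds precisely a score entropy term.

\begin{lemma}[Poisson Approximation in Relative Entropy]\label{lem:poisson}
Let $N\sim Q$ take values in $\N^\Mc$ and have mean $a\in(0,\infty)^\Mc$. Suppose that, for some $\kappa\ge1$, $\E[(N)_j]\le\kappa^{|j|}a^j$ for all $j\in\N^\Mc$. Then for every $b\in(0,\infty)^\Mc$,
\[
\KL(Q|\Poi_b)\le\sum_{\sigma\in\Mc} b_\sigma\,\varphi\Big(\frac{a_\sigma}{b_\sigma}\Big)+|a|^2+\Big(\frac12+\log\kappa\Big)\,\E\big[|N|(|N|-1)\big].
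\]
\end{lemma}

\paragraph{Stability of the Score.}
By \eqref{eq:moments}, the moments in Lemma~\ref{lem:poisson} are controlled by the growth of $u_s(x,\cdot)$. The estimate we need is a version of \cite[Lemma 1]{PCRD26}. We prove it from a Poisson tail bound, without Bessel functions.

\begin{lemma}[Growth of the Score]\label{lem:growth}
Let $0\le s<1$, $\mu_s(x)>0$ and $B=11m/(1-s)$. For both walks and all $y\in\Z_m^d$,
\[
\max_{\sigma\in\Mc}u_s(x,y+\sigma)\le B\,u_s(x,y),\qquad\sum_{\sigma\in\Mc}u_s(x,y+\sigma)\le dB\,u_s(x,y).
\]
\end{lemma}

Hence Lemma~\ref{lem:poisson} applies to $Q_x$ with $\kappa=B^2$, and both $|a|^2$ and $\E[|N|(|N|-1)]$ are at most $(\lambda\delta dB)^2$. One step therefore increases the divergence by at most its share of $\Le$, plus a term of order $\lambda^2d^2m^2\log(m\eta^{-1})\,\delta^2/(1-s)^2$. Summing over the grid gives Theorem~\ref{thm}.

\begin{remark}
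The DFM score need not satisfy $u_s(x,z)=u_s(x,y)u_s(y,z)$. This failure is identified in \cite[Section 3.2]{PCRD26} as the reason DFM is harder to analyze than discrete diffusion. It plays no role here, because the time and the first argument of the score stay fixed throughout a step.
\end{remark}

\section{Related works}\label{sec:related}

\paragraph{Discrete Diffusion Models.}
Liang, Liang, Lai and Shroff \cite{LLLS25} analyzed several discrete diffusion samplers without Girsanov's theorem, for bounded score estimates. Dmitriev, Huang and Wei \cite{DHW26} showed that the score entropy loss alone suffices for $\tau$-leaping in uniform diffusion, with a number of steps nearly linear in $d$. They use Girsanov's theorem and a martingale property of the score. Both works concern the time reversal of a Markov chain, and do not cover arbitrary couplings.

\paragraph{Discrete Flow Matching.}
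Wan et al.\ \cite{WOX26} proved total variation bounds for several samplers along mixture paths. The closest work is \cite{PCRD26}, to which we owe the setting, the discretization rate and the form of the score estimate. Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{5.4cm}|p{4.6cm}|}
\hline
 & \textbf{\cite{PCRD26}} & \textbf{This work}\\
\hline
Laws compared & Path laws, through the Markovian projection and Girsanov's theorem & Jump counts in one step\\
\hline
Discretization error & Score ODE, then It\^o's formula for the score and for its entropy & Lemmas~\ref{lem:moments} and~\ref{lem:poisson}\\
\hline
NNRW score bound & Bessel series and Amos' inequality & A Poisson tail bound\\
\hline
Loss assumed small & $\Le+\mathcal L_2$ & $\Le$\\
\hline
Approximation term & $m^2\eta^{-2}\teps(\sqrt{|\Mc|}+\teps)$ & $\teps^2$\\
\hline
\end{tabular}
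\caption{Ingredients of the two proofs, and the resulting approximation terms.}\label{tab}
\end{table}

\paragraph{Jump Counts and Poisson Approximation.}
Our ingredients have well-known antecedents. Lemma~\ref{lem:moments} rests on the Poisson shift identity behind the Chen--Stein method \cite{Che75}. Duality formulas of this kind characterize mixtures of compound Poisson bridges \cite{CDR14}, and the case $|j|=1$ is akin to the discrete Tweedie formula of \cite{SBP26}. Jump counts are also used to sample bridges in \cite{FGK26}. Chaining the one-step conditional laws of a mixture of bridges is the discrete-time Markovian projection of \cite{GSK24}. Reeves and Pfister \cite{RP25} analyze Gaussian diffusion samplers by a similar comparison in discrete time. The first identity in the proof of Lemma~\ref{lem:poisson} is the Pythagorean identity for relative entropy \cite{Csi75}, and the lemma is in the spirit of the entropic Poisson approximation bounds of \cite{KHJ05,HJK10}. Our proofs do not invoke any result from these papers.

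\section{Conclusion and Limitations}

The convergence theorem for DFM with random walk bridges reduces to a Poisson approximation of the jump counts in a single step. This removes stochastic calculus from the proof and shows that the score entropy loss enters the bound with constant one. The argument uses translation invariance, both of the reference walk and of the sampler within a step, so it does not directly cover masking dynamics. It also leaves the quadratic dependence on $d$ unchanged, and we do not claim that this dependence is optimal.

\appendix

\section{Technical Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:moments}: Factorial Moments}

Inserting $p_\delta*p_{1-t}=p_{1-s}$ and $p_s*p_\delta=p_t$ into \eqref{eq:Phi} gives
\begin{equation}\label{eq:conv}
\sum_zp_\delta(z)\,\Phi_{s,t}(x,y+z)=\Phi_{s,s}(x,y),\qquad
\sum_xp_\delta(y-x)\,\Phi_{s,t}(x,y)=\mu_t(y).
\end{equation}
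The product $(n)_j\Poi_{\lambda\delta}(n)$ equals $(\lambda\delta)^{|j|}\Poi_{\lambda\delta}(n-j)$ if $n\ge j$ coordinatewise, and vanishes otherwise. Shifting the summation index by $j$ and using the first identity in \eqref{eq:conv}, we obtain
\begin{align*}
\mu_s(x)\sum_n(n)_j\,Q_x(n)
&=(\lambda\delta)^{|j|}\sum_n\Poi_{\lambda\delta}(n)\,\Phi_{s,t}\big(x,x+S(j)+S(n)\big)\\
&=(\lambda\delta)^{|j|}\,\Phi_{s,s}\big(x,x+S(j)\big).
\end{align*}
This is \eqref{eq:moments}. The case $j=0$ shows that $Q_x$ has total mass one.

By \eqref{eq:Q}, $\PP(X=x,\ X+S(N)=y)=p_\delta(y-x)\Phi_{s,t}(x,y)$. This also holds when $\mu_s(x)=0$, since the right-hand side is nonnegative and its sum over $y$ is $\mu_s(x)$ by \eqref{eq:conv}. Summing over $x$ and using the second identity in \eqref{eq:conv} gives $X+S(N)\sim\mu_t$. \qed

\subsection{Proof of Lemma~\ref{lem:poisson}: Poisson Approximation}

Set $F=\E[|N|(|N|-1)]$, $r=\PP(N\ne0)$ and $L(n)=n!\,Q(n)/a^n$. When $Q(n)>0$,
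\[
\log\frac{Q(n)}{\Poi_b(n)}=|b|+\sum_\sigma n_\sigma\log\frac{a_\sigma}{b_\sigma}+\log L(n).
\]
Since $N$ has mean $a$, taking expectations gives
\begin{equation}\label{eq:pyth}
\KL(Q|\Poi_b)=\sum_\sigma b_\sigma\,\varphi\Big(\frac{a_\sigma}{b_\sigma}\Big)+|a|+\E[\log L(N)].
\end{equation}
Restricting $\E[(N)_n]$ to the event $\{N=n\}$ shows that $n!\,Q(n)\le\E[(N)_n]$. Hence $L(n)\le1$ if $|n|=1$, and $L(n)\le\kappa^{|n|}$ if $|n|\ge2$. In both cases $\log L(n)\le|n|(|n|-1)\log\kappa$. As $L(0)=Q(0)=1-r$,
\[
\E[\log L(N)]\le(1-r)\log(1-r)+F\log\kappa\le-r+r^2+F\log\kappa.
\]
Finally, $k-k(k-1)/2\le\mathbf 1_{k\ge1}\le k$ for every $k\in\N$. Taking $k=|N|$ gives $|a|-F/2\le r\le|a|$. Therefore
\[
|a|+\E[\log L(N)]\le F/2+|a|^2+F\log\kappa,
\]
and the claim follows from \eqref{eq:pyth}. \qed

\subsection{Proof of Lemma~\ref{lem:growth}: Stability of the Score}

Let $\tau=1-s\in(0,1]$. By \eqref{eq:Phi} and the evenness of $p_\tau$, the function $u_s(x,\cdot)$ is a nonnegative combination of translates of $p_\tau$. Moreover $p_\tau(z)=\prod_{\ell=1}^dg(z^\ell)$, where $g$ is the law of one coordinate. Both claims therefore follow from the one-dimensional inequality
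\begin{equation}\label{eq:1d}
\sum_{i}g(c+i)\le\frac{11m}{\tau}\,g(c),\qquad c\in\Z_m,
\end{equation}
where $i$ runs over $1,\dots,m-1$ for the URW and over $\pm1$ for the NNRW.

\paragraph{Uniform Random Walk.}
Adding a null jump at rate $1/m$ shows that each coordinate is resampled uniformly at rate one. Hence $g(c)\ge(1-\rme^{-\tau})/m\ge\tau/(2m)$. The left-hand side of \eqref{eq:1d} is at most $1$, so \eqref{eq:1d} holds.

\paragraph{Nearest-Neighbor Random Walk.}
Here $g$ is the law of $N^+-N^-$ modulo $m$, for independent Poisson variables $N^\pm$ of mean $\tau/2$. Put $\gamma_k=(\tau/2)^k/k!$. Then
\[
\PP(N^\pm\ge k)\le\E\binom{N^\pm}{k}=\gamma_k.
\]
Let $r\le m/2$ be the distance from $0$ to $c$ on the cycle. The walk reaches $c$ by making $r$ jumps in the appropriate direction and none in the other, so $g(c)\ge\rme^{-\tau}\gamma_r\ge\gamma_r/\rme$.

If $r=0$, the left-hand side of \eqref{eq:1d} is at most $2\le2\rme\,g(c)$, which suffices. If $r\ge1$, ending at either neighbor of $c$ requires $\max(N^+,N^-)\ge r-1$. Thus
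\[
g(c+1)+g(c-1)\le4\gamma_{r-1}=\frac{8r}{\tau}\,\gamma_r\le\frac{4\rme m}{\tau}\,g(c).
\]
Since $4\rme<11$, this proves \eqref{eq:1d}. \qed

\subsection{Proof of main result: Theorem~\ref{thm}}

Let $\nu_k=\Law(\Xs_{t_k})$, so that $\nu_0=\mu_0$. Fix $k$, take $s=t_k$, $t=t_{k+1}$ and $\delta=h_{k+1}$ in \eqref{eq:Q}, and set
\[
B=\frac{11m}{1-t_k},\qquad\rho_k=\frac{h_{k+1}}{1-t_k}.
\]
Consider the two joint laws $\mu_{t_k}(x)Q_x(n)$ and $\nu_k(x)\Poi_{b^k(x)}(n)$. By Lemma~\ref{lem:moments} and \eqref{eq:sampler}, the map $(x,n)\mapsto x+S(n)$ sends them to $\mu_{t_{k+1}}$ and $\nu_{k+1}$. Relative entropy does not increase when the same map is applied to both laws. Together with the chain rule \cite[Chapter 2]{CT06}, this gives
\begin{equation}\label{eq:chain}
\KL(\mu_{t_{k+1}}|\nu_{k+1})\le\KL(\mu_{t_k}|\nu_k)+\E_{x\sim\mu_{t_k}}\big[\KL(Q_x|\Poi_{b^k(x)})\big].
\end{equation}

Fix $x$ with $\mu_s(x)>0$, let $N\sim Q_x$, and write $b=b^k(x)$. All entries of $b$ are positive, because $\Le(\theta^\star)<\infty$. By \eqref{eq:moments}, the mean of $N$ is $a_\sigma=\lambda\delta\,u_s(x,x+\sigma)$.

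Recall that $u_s(x,x)=1$. The first bound of Lemma~\ref{lem:growth}, applied $|j|$ times, gives $u_s(x,x+S(j))\le B^{|j|}$. Applied at $y=x+\sigma$ with the jump $-\sigma$, it gives $1\le Bu_s(x,x+\sigma)$, that is, $\lambda\delta\le Ba_\sigma$. Hence, by \eqref{eq:moments},
\[
\E[(N)_j]\le(\lambda\delta B)^{|j|}\le B^{2|j|}a^j.
\]
The second bound of Lemma~\ref{lem:growth}, applied once and then twice, gives
\begin{equation}\label{eq:two}
|a|\le\lambda\delta dB,\qquad
\E\big[|N|(|N|-1)\big]=(\lambda\delta)^2\sum_{\sigma,\sigma'\in\Mc}u_s(x,x+\sigma+\sigma')\le(\lambda\delta dB)^2.
\end{equation}
The equality here follows from \eqref{eq:moments} and $|N|(|N|-1)=\sum_{\sigma,\sigma'}N_\sigma(N_{\sigma'}-\mathbf 1_{\sigma=\sigma'})$. Lemma~\ref{lem:poisson} with $\kappa=B^2$ now yields
\[
\KL(Q_x|\Poi_b)\le\sum_\sigma b_\sigma\,\varphi\Big(\frac{a_\sigma}{b_\sigma}\Big)+(11\lambda dm\rho_k)^2\Big(\frac32+2\log B\Big).
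\]

The average of the first term over $x\sim\mu_{t_k}$ is exactly the $k$-th term of $\Le(\theta^\star)$ in \eqref{eq:loss}. In the second term, $\frac32+2\log B\le12\log(m\eta^{-1})$, since $B\le11m\eta^{-1}$ and $m\eta^{-1}\ge2$. Summing \eqref{eq:chain} over $k$ gives
\[
\KL(\mu_{1-\eta}|\nu_K)\le\Le(\theta^\star)+C\lambda^2d^2m^2\log(m\eta^{-1})\sum_{k=0}^{K-1}\rho_k^2,\qquad C=12\cdot11^2.
\]
The theorem follows from Assumption~\ref{ass} and
\[
\sum_{k=0}^{K-1}\rho_k^2\le h\sum_{k=0}^{K-1}\frac{t_{k+1}-t_k}{1-t_k}\le h\int_0^{1-\eta}\frac{\mathrm dt}{1-t}=h\log(\eta^{-1}).\tag*{\qedsymbol}
\]

\subsection{Proof of Corollary~\ref{cor}: Error in TV distance}

Apply Lemmas~\ref{lem:moments} and~\ref{lem:growth} with $s=0$ and $t=\eta$. The pair $(X,X+S(N))$ couples $\mu_0$ and $\mu_\eta$, so, as in \eqref{eq:two},
\[
\|\mu_0-\mu_\eta\|_\TV\le\PP(N\ne0)\le\E|N|\le11\lambda dm\,\eta.
\]
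This holds for every $\pi$. Since each $p_\tau$ is even, exchanging the two arguments of $\pi$ replaces $\mu_t$ by $\mu_{1-t}$ in \eqref{eq:score}. Hence $\|\mu_1-\mu_{1-\eta}\|_\TV\le11\lambda dm\,\eta$ as well. The corollary follows from the triangle inequality, Theorem~\ref{thm} and Pinsker's inequality $\|\mu-\nu\|_\TV\le\sqrt{\KL(\mu|\nu)/2}$. \qed

\end{document}
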